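# Minimax Dynamic Regret with Indicator Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization in which each change of decision costs a fixed amount $\lambda$. Against comparators of path length $P_T$, Mhaisen and Iosifidis (2026) bounded dynamic regret plus switching cost by $\tilde{\mathcal O}(T^{2/3}(1+P_T)^{1/3})$ and asked whether $\tilde{\mathcal O}(\sqrt{T(1+P_T)})$ is possible. We prove $\mathcal O(\sqrt{T(1+P_T)})$, with no logarithmic factor, no smoothness assumption and no knowledge of $P_T$. We also determine the role of $\lambda$ and of the dimension $d$. With $n=1+P_T$, and with the diameter, Lipschitz and smoothness constants of order one, the minimax value is

$$\Theta\Big(\min\Big\{T,\ \sqrt{(1+\lambda\sqrt d)\,nT},\ \sqrt{nT}+(\lambda n)^{1/3}T^{2/3}\Big\}\Big).$$

For nonsmooth losses we attain this value within a factor $\mathcal O(\min\{d^{1/4},\sqrt{\log T}\})$. Our learners never restart. They sample lazily from distributions built on the work function of the losses.

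## 1 Introduction

In Online Convex Optimization (OCO), a learner commits to a point $x_t$ of a convex set $\mathcal X$, after which a convex loss $f_t$ is revealed. When the environment drifts, the appropriate benchmark is a moving sequence $u_1,\dots,u_T$, and the excess loss over it is called *dynamic regret*. Its minimax order is $\sqrt{T(1+P_T)}$, where $P_T$ is the distance the benchmark travels [2, 3]. The order is the same if the learner also pays for the distance it travels itself [4].

An *indicator switching cost* charges the same amount for every change, however small. Gradient methods may move in every round, so they can pay a linear price. Against a fixed comparator, the known remedy is to randomize and to couple consecutive decisions so that they usually coincide [5–10].

Mhaisen and Iosifidis [1] extended this remedy to moving comparators by aggregating restarted copies of a perturbed regularized leader. They obtain $\tilde{\mathcal O}(\sqrt{T(1+S_T)})$ against comparators with $S_T$ changes, but only $\tilde{\mathcal O}(T^{2/3}(1+P_T)^{1/3})$ in terms of path length. They also show that no fixed restart period improves the latter exponent for their base learner. To our knowledge, these are the best previous bounds.

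They leave a question open: *can a learner that pays for every change achieve the square-root rate against a comparator measured only by distance?* We show that it can in every fixed dimension. We also show that the exponent $2/3$ is unavoidable once the dimension is large enough, and we locate the transition.

### 1.1 Contributions

We work under three assumptions. The parameters $T,D,G,\beta,\lambda$ are known to the learner.

**Assumption 1.** $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

**Assumption 2.** The losses are fixed in advance, convex and $G$-Lipschitz on $\mathcal X$. They are called $\beta$-smooth if they are differentiable, with $\|\nabla f_t\|\le G$ and $\nabla f_t$ $\beta$-Lipschitz on $\mathcal X$. We allow $\beta=\infty$, which imposes no condition.

**Assumption 3.** The switching coefficients satisfy $0<\lambda_t\le\lambda$.

We translate and rescale so that $0\in\mathcal X$ and $G=D=1$. To restore units, multiply each regret bound by $GD$ and replace $\lambda,\beta,P_T$ by $\lambda/(GD),\ \beta D/G,\ P_T/D$.

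For an interval $I=[s,e]\subseteq[T]$ and comparators $u_t\in\mathcal X$, let

$$\mathcal R_I\doteq\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathcal R^{\mathbf 1}_I\doteq\mathcal R_I+\sum_{t=s+1}^e\lambda_t\mathbf 1\{x_t\ne x_{t-1}\},\qquad P_I\doteq\sum_{t=s+1}^e\|u_t-u_{t-1}\|.$$

A subscript $T$ stands for $I=[T]$. The number of comparator changes satisfies $S_T\ge P_T$. Our rates are expressed through

$$\Phi_\Gamma(n)\doteq\min\Big\{T,\ \sqrt{(1+\lambda\Gamma)nT},\ \sqrt{nT}+(\lambda n)^{1/3}T^{2/3}\Big\},$$

where, unless another subscript is written,

$$\Gamma\doteq\min\big\{d,\ \sqrt d\,(1+\beta),\ \sqrt d\,\log_2(2T)\big\}\ge1.$$

**The square-root rate.** One algorithm guarantees, for all comparator sequences,

$$\mathbb E[\mathcal R^{\mathbf 1}_T]\le 90\,\Phi_\Gamma(1+P_T)\le 90\sqrt{(1+\lambda d)(1+P_T)T}\qquad\text{(Theorem 7)}.$$

This answers the question of [1]. It also removes the logarithms from their $S_T$ bound and lowers its dimension factor from $d^{1/2}$ to $d^{1/4}$. For smooth losses, a version of the algorithm solves $\mathcal O(\log T)$ convex programs per round in expectation (Proposition 8).

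**A matching lower bound.** On a cube, with linear losses, every algorithm can be forced to pay $\Phi_{\sqrt d}(1+P_T)/24$ (Theorem 9). For $\beta=\mathcal O(1)$, this determines the minimax value over $d$-dimensional domains up to a constant, jointly in $T,P_T,d,\lambda$. For $\lambda=1$, the exponent of $T$ changes from $1/2$ to $2/3$ at $d\asymp(T/(1+P_T))^{2/3}$.

**Dynamic regret on every interval.** With a different master, the square-root rate holds on each interval $I$, up to an additive $\mathcal O(\sqrt{(1+\lambda)|I|\log T})$ (Theorem 10). The interval bound in [1] covers fixed comparators only.

**Limitations.** For nonsmooth losses, our bounds differ by a factor $\mathcal O(\min\{d^{1/4},\sqrt{\log T}\})$, and we make no claim about running time. For smooth losses, the programs at round $t$ have $\mathcal O(td)$ variables, compared with $d$ in [1].

### 1.2 Overview of the approach

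**Base layer.** We replace the cumulative loss by a *work function*: the least cost of a path ending at $x$, when movement costs $\Lambda$ per unit. This function is $\Lambda$-Lipschitz, so a comparator step of length $\delta$ costs only $\Lambda\delta$ in the analysis.

Updating the work function means adding $f_t$ and then flattening slopes above $\Lambda$. A perturbed leader whose regularizer and perturbation have total slope at most $\Lambda$ is unaffected by the flattening. The learner therefore forgets old losses without making any switch to do so.

It remains to bound the change in the leader's distribution when $f_t$ is added. A divergence identity gives a factor $\sqrt d(1+\beta)$, and convexity alone gives a factor $d$. A second sampler, which uses Gibbs distributions at several spatial scales, gives about $\sqrt d\log T$.

**Meta layer.** We run one expert for each guess $4^i$ of $1+P_T$ and combine them by lazy exponential weights. A geometric prior makes the cost of adaptation a constant factor.

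## 2 The work-function base learners

**Setup.** Fix $\eta\in(0,1]$ and put $\Lambda\doteq2/\eta$. On $\mathcal X$, define $W_0\doteq0$ and

$$\tilde W_t\doteq W_{t-1}+f_t,\qquad W_t(x)\doteq\min_{y\in\mathcal X}\big\{\tilde W_t(y)+\Lambda\|x-y\|\big\}.\tag{1}$$

For a continuous convex $W$ on $\mathcal X$, $\tau>0$ and $z\in\mathbb R^d$, let

$$M^\tau_W(z)\doteq\min_{x\in\mathcal X}\Big\{W(x)+\frac{\|x-z\|^2}{2\tau}\Big\},$$

and let $p^\tau_W(z)$ be the minimizer. We omit the superscript when $\tau=\eta$. It is standard that $p_W^\tau$ is $1$-Lipschitz, and that $M_W^\tau$ is convex with the $1/\tau$-Lipschitz gradient $(z-p^\tau_W(z))/\tau$. This gradient is a subgradient of $W$ on $\mathcal X$ at $p_W^\tau(z)$.

**Lemma 1 (Work function).**

(a) $W_t$ is convex and $\Lambda$-Lipschitz, and $W_t\le\tilde W_t\le W_t+1$.

(b) If $\|z\|\le1$, then $M_{W_t}(z)=M_{\tilde W_t}(z)$ and $p_{W_t}(z)=p_{\tilde W_t}(z)$.

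(c) For every $I=[s,e]$ and all comparators, $W_e\le W_{s-1}+\sum_{t\in I}f_t(u_t)+4(1+P_I)/\eta$ pointwise on $\mathcal X$.

**The perturbed leader.** The perturbation must be bounded for part (b) to apply. We use the probability density

$$\nu(z)\propto(1-\|z\|^2)_+^{\,d+1}.$$

The routine LazySample, recalled in Appendix A, turns $x\sim\mathcal Q$ into a sample from $\mathcal Q'$ that differs from $x$ with probability $\|\mathcal Q-\mathcal Q'\|_{\rm TV}$.

> **Algorithm 1: Perturbed work-function leader**
>
> Let $\mathcal Q_t$ be the law of $p_{W_{t-1}}(z)$ for $z\sim\nu$. Draw $x_1\sim\mathcal Q_1$. For $t=1,\dots,T$:
> 1. Play $x_t$, observe $f_t$, and define $W_t$ by (1).
> 2. Set $x_{t+1}\gets\text{LazySample}(x_t,\mathcal Q_t,\mathcal Q_{t+1})$.

**The Gibbs cascade.** The second learner differs only in its choice of $\mathcal Q_t$. Set

$$J\doteq\lceil\log_2\Lambda\rceil,\quad N\doteq\frac{d+3J}2,\quad\kappa\doteq4\eta\sqrt{JN},\quad \tau_j\doteq2^{j-J}\eta,\quad r_j\doteq\frac{\tau_j}\kappa,\quad\theta_j\doteq\frac{\kappa^2}{\tau_j}.$$

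Thus $\theta_jr_j=\kappa$ and $\theta_jr_j^2=\tau_j$. Given $W$, define functions on $\mathbb R^d$ by $V_0^W\doteq M_W^{\tau_0}$ and

$$V_j^W(y)\doteq-\frac1{\theta_j}\log\mathbb E_{y'\sim\mathcal N(y,r_j^2I)}\exp\big(-\theta_jV^W_{j-1}(y')\big),\qquad j=1,\dots,J.\tag{2}$$

Let $K_j^W(y)$ be the distribution whose density relative to $\mathcal N(y,r_j^2I)$ is $\exp\big(-\theta_j(V_{j-1}^W(\cdot)-V_j^W(y))\big)$. Start at $y_J=0$ and draw $y_{j-1}\sim K_j^W(y_j)$ for $j=J,\dots,1$. Call the law of this chain $\mathbb P^W$. The cascade learner takes $\mathcal Q_t$ to be the law of the Euclidean projection $\Pi_{\mathcal X}(y_0)$ under $\mathbb P^{W_{t-1}}$.

**Regret guarantees.** Call a learner *$(\eta,\epsilon)$-stable* if, for all intervals, comparators and rounds,

$$\mathbb E[\mathcal R_I]\le\frac{4(1+P_I)}\eta+3\eta|I|,\qquad\Pr(x_{t+1}\ne x_t)\le\epsilon.$$

**Theorem 2 (Perturbed leader).** For every $\|z\|\le1$, every interval $I$ and all comparators,

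$$\sum_{t\in I}\big(f_t(p_{W_{t-1}}(z))-f_t(u_t)\big)\le\frac{4(1+P_I)}\eta+\frac{\eta|I|}2.\tag{3}$$

Algorithm 1 is $(\eta,\epsilon)$-stable with $\epsilon=5\eta\min\{d,\sqrt d(1+\beta)\}$.

**Theorem 3 (Cascade).** The cascade learner is $(\eta,\epsilon)$-stable with $\epsilon=3\eta J\sqrt{d+3J}$.

**Corollary 4.** For every $\eta\in[1/T,1]$, one of the two learners is $(\eta,16\Gamma\eta)$-stable.

Appendix C contains the proofs.

## 3 Meta-learning framework

**One expert per path budget.** Each branch of $\Phi_\Gamma$ has its own learner: a constant action, the learner of Corollary 4, or an unperturbed leader updated once per block of rounds.

**Lemma 5 (Tuned experts).** For every $m\ge1$ there are a learner and a number $\epsilon$ such that:

- the learner switches with probability at most $\epsilon$ in each round, and $\lambda\epsilon T\le16\,\Phi_\Gamma(m)$;
- $\mathbb E[\mathcal R_T]\le7\,\Phi_\Gamma(m)$ whenever $1+P_T\le m$.

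In particular, $\lambda\epsilon\le16$.

**Scores and the reduction.** Consider experts with actions $x_t^{(i)}$ and per-round switching bounds $\epsilon_i\le16/\lambda$. Following [1], we score an expert by a sampled loss plus its switching bound. In round $t$, draw $y_t^{(i)}$ from the marginal law of $x_t^{(i)}$, independently of everything else, and set

$$g_t^{(i)}\doteq f_t(y_t^{(i)})-f_t(0)+1+\lambda\epsilon_i\in[0,18].\tag{4}$$

A *master* picks an index $i_t$ using only earlier scores and its own randomness, and plays $x_t=x_t^{(i_t)}$.

**Lemma 6 (Reduction).** Let $\mathcal R_I^{(i)}$ denote $\mathcal R_I$ for expert $i$. For every master, expert $i$ and interval $I=[s,e]$,

$$\mathbb E[\mathcal R_I^{\mathbf 1}]\le\mathbb E[\mathcal R_I^{(i)}]+\lambda\epsilon_i|I|+\mathbb E\Big[\sum_{t\in I}\big(g_t^{(i_t)}-g_t^{(i)}\big)+\lambda\sum_{t=s+1}^e\mathbf 1\{i_t\ne i_{t-1}\}\Big].$$

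> **Algorithm 2: Master with a geometric prior**
>
> If $\lambda>T$, play $0$ throughout. Otherwise run the experts of Lemma 5 for $m=4^i$, $i=0,\dots,\lceil\log_4T\rceil$.
>
> Set $\gamma=1/\sqrt{(1+\lambda)T}$ and $\pi_{1,i}\propto2^{-i}$, and draw $i_1\sim\pi_1$. For $t=1,\dots,T$:
> 1. Play $x_t^{(i_t)}$, observe $f_t$, form the scores (4), and update all experts.
> 2. Set $\pi_{t+1,i}\propto\pi_{t,i}\exp(-\gamma g_t^{(i)})$.
> 3. Set $i_{t+1}\gets\text{LazySample}(i_t,\pi_t,\pi_{t+1})$.

## 4 Regret guarantees

### 4.1 Arbitrary comparator sequences

**Theorem 7 (Dynamic regret).** Under Assumptions 1–3, Algorithm 2 satisfies, for every comparator sequence,

$$\mathbb E[\mathcal R_T^{\mathbf 1}]\le90\,\Phi_\Gamma(1+P_T)\le90\,\Phi_\Gamma(1+S_T).$$

*Proof sketch.* Compare with the first expert whose budget $4^i$ is at least $n=1+P_T$. That expert pays $\mathcal O(\Phi_\Gamma(n))$. The master adds $\mathcal O((i+1)\sqrt{(1+\lambda)T})$, and $i\le\sqrt n$. Appendix D gives the full proof. ∎

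**Proposition 8 (Implementation).** Let $\beta<\infty$. A version of Algorithm 2 satisfies

$$\mathbb E[\mathcal R_T^{\mathbf 1}]\le90\,\Phi_{\sqrt d(1+\beta)}(1+P_T)+1.$$

In round $t$ it uses an expected $\mathcal O(\log 2T)$ evaluations of $f_t$ and $\nabla f_t$, and an expected $\mathcal O(\log 2T)$ exact solutions of convex programs with at most $(t+1)d$ variables.

The implementation, in Appendix E, needs no Hessians.

### 4.2 Optimality

**Theorem 9 (Lower bound).** Let $d,T\ge1$, $\lambda_t\equiv\lambda$, $P\in[0,T-1]$, and $\mathcal X=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$. For every randomized learner there are a fixed sequence of $1$-Lipschitz linear losses and comparators with $P_T\le S_T\le P$ such that

$$\mathbb E[\mathcal R_T^{\mathbf 1}]\ge\tfrac1{24}\,\Phi_{\sqrt d}(1+P).$$

*Proof sketch.* The adversary uses $k$ orthogonal directions in turn. The cube has width about $1/\sqrt k$ in each. A random sign can therefore be repeated for about $\lambda\sqrt k$ rounds before reacting to it is worth a switch. Appendix B gives the full proof. ∎

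### 4.3 All intervals at once

**Theorem 10 (Interval dynamic regret).** There is an algorithm that, for every interval $I\subseteq[T]$ and all comparators, satisfies

$$\mathbb E[\mathcal R_I^{\mathbf 1}]\le C\sqrt{(1+\lambda\Gamma)(1+P_I)|I|}+C\sqrt{(1+\lambda)|I|\log(2T)},$$

where $C$ is a universal constant.

## 5 Related work

**Lazy OCO.** Kalai and Vempala [5] introduced the idea of shifting a perturbation so that the leader stays in place. Geulen et al. [6] made exponential weights lazy, and our master uses their idea. For convex losses and a fixed comparator, see [7–10]. The perturbed regularized leader with maximal coupling comes from [8, 9], whose switching bounds are linear in $d$ and require smoothness.

Agarwal et al. [10] sample from a strongly log-concave Gibbs distribution and obtain static regret $\mathcal O(\sqrt T+\sqrt d\,T\log T/S)$ with $S$ expected switches. Each level of our cascade is a sampler of that kind. Updating once per block is standard; see [11]. Repeated random signs are the usual source of switching lower bounds [6, 8, 12]. Theorem 9 combines them with several directions and with the epochs of [3].

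**Moving comparators.** The closest work is [1]. We take from it the problem, the sampled scores, and the use of the Daniely–Mansour algorithm [13] for interval guarantees. Aggregating over guesses of $P_T$ follows [3].

Wang et al. [14] recently reduced path-length regret to regret against piecewise-constant comparators, without switching costs. Their surrogate losses use gradients at the played points and so depend on the learner's randomness. Guarantees against oblivious losses, such as those of [1], do not cover such surrogates.

**Work functions.** Work functions originate in metrical task systems [15], which Blum and Burch [16] connected to tracking experts. They underlie the convex chasing algorithms of Sellke [17] and Argue et al. [18]; see also [19] for one dimension. Sellke's functional Steiner point is the average of the minimizers of a linearly perturbed work function. Lemma 1(b) and inequality (3) are regularized, discrete-time counterparts of his service-cost argument. An average can move in every round, so we play a single random minimizer and control its law in total variation.

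Recursion (2) has the form of the Parisi recursion for spin glasses [20]. Matching temperatures to spatial scales parallels multiscale entropic regularization [21].

# Appendix

**Contents.**

- Appendix A: total-variation estimates and the coupling.
- Appendix B: the lower bound.
- Appendix C: the two base learners.
- Appendix D: the masters.
- Appendix E: the implementation for smooth losses.

## A Change of variables and lazy sampling

We write $R_\#\nu$ for the law of $R(z)$ when $z\sim\nu$. Two standard facts about total variation distance are used throughout. It does not increase when the same map is applied to both measures, and it is lower semicontinuous under weak convergence.

### A.1 Moving the perturbation

On the open unit ball, let $U(z)\doteq-(d+1)\log(1-\|z\|^2)$, so that $\nu\propto e^{-U}$. For a smooth vector field $w$ on $\mathbb R^d$, let

$$\delta(w)\doteq\operatorname{div}w-\langle\nabla U,w\rangle.$$

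Expectations in this subsection are under $\nu$. Part (b) of the next lemma is a classical Bochner-type identity.

**Lemma 11.**

(a) $\mathbb E\|\nabla^2U\|_{\rm op}\le18d$ and $\mathbb E\|\nabla U\|\le5d$.

(b) $\mathbb E\,\delta(w)=0$ and $\mathbb E\,\delta(w)^2=\mathbb E\big[\operatorname{tr}((Dw)^2)+w^\top\nabla^2U\,w\big]$.

(c) Let $(R_\alpha)_{\alpha\in[0,1]}$ be a smooth family of diffeomorphisms of $\mathbb R^d$ with $R_0=\mathrm{id}$, and put $w_\alpha\doteq(\partial_\alpha R_\alpha)\circ R_\alpha^{-1}$. Then

$$\|(R_1)_\#\nu-\nu\|_{\rm TV}\le\frac12\int_0^1\mathbb E|\delta(w_\alpha)|\,d\alpha.$$

*Proof.* We integrate by parts on the ball of radius $r$ and let $r\uparrow1$. Every boundary term below is $\mathcal O((1-r^2)^d)$ and vanishes in the limit.

(a) The variable $Y=1-\|z\|^2$ has law $\mathrm{Beta}(d+2,d/2)$, so

$$\mathbb E\,Y^{-2}=\frac{(3d/2+1)(3d/2)}{(d+1)d}\le\frac94.$$

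The matrix $\nabla^2U$ is positive definite, with largest eigenvalue $2(d+1)(1+\|z\|^2)Y^{-2}\le4(d+1)Y^{-2}$. Hence $\mathbb E\|\nabla^2U\|_{\rm op}\le9(d+1)\le18d$. Integration by parts then gives $\mathbb E\|\nabla U\|^2=\mathbb E\operatorname{tr}\nabla^2U\le18d^2$.

(b) Since $\nu\,\delta(w)=\operatorname{div}(\nu w)$, we have $\mathbb E\,\delta(w)=0$ and $\mathbb E\,\delta(w)^2=-\mathbb E\langle w,\nabla\delta(w)\rangle$. The product rule gives

$$-\langle w,\nabla\delta(w)\rangle=\operatorname{tr}((Dw)^2)+w^\top\nabla^2U\,w-\delta\big((Dw)w\big).$$

The last term has mean zero.

(c) The measure $(R_\alpha^{-1})_\#\nu$ has density $\rho_\alpha=(\nu\circ R_\alpha)\det DR_\alpha$. As $\nu\in C^1(\mathbb R^d)$, Jacobi's formula gives

$$\partial_\alpha\rho_\alpha=\big(\operatorname{div}(\nu w_\alpha)\circ R_\alpha\big)\det DR_\alpha.$$

A change of variables yields $\|\partial_\alpha\rho_\alpha\|_{L^1}=\mathbb E|\delta(w_\alpha)|$. Since $R_1$ is a bijection, the distance in question equals $\frac12\|\rho_1-\rho_0\|_{L^1}$. Integrate over $\alpha$. ∎

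**Lemma 12.** If $v:\mathbb R^d\to\mathbb R^d$ is $a$-Lipschitz and $\|v(0)\|\le b$, then

$$\|(\mathrm{id}+v)_\#\nu-\nu\|_{\rm TV}\le5\sqrt d\,(a+b).$$

*Proof.* The claim is trivial for $a>1/2$, so let $a\le1/2$. By mollification and lower semicontinuity, we may assume $v$ is smooth. Then $R_\alpha=\mathrm{id}+\alpha v$ is a diffeomorphism, $w_\alpha=v\circ R_\alpha^{-1}$, and $\|Dw_\alpha\|_{\rm op}\le a/(1-a)\le2a$.

If $\|R_\alpha(z)\|\le1$, then $\|v(z)\|\le b+a\|z\|\le b+a(1+\|v(z)\|)$. Hence $\|w_\alpha\|\le2(a+b)$ on the unit ball. Parts (a) and (b) of Lemma 11 give

$$\mathbb E\,\delta(w_\alpha)^2\le4a^2d+72d(a+b)^2\le76d(a+b)^2.$$

Apply part (c) and Cauchy–Schwarz, noting that $\sqrt{76}/2<5$. ∎

**Lemma 13 (Adding one loss).** Let $W$ be convex and $\Lambda$-Lipschitz on $\mathcal X$, and let $f$ satisfy Assumption 2. Then

$$\|(p_W)_\#\nu-(p_{W+f})_\#\nu\|_{\rm TV}\le5\eta\min\{d,\sqrt d(1+\beta)\}.$$

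*Proof.* **Step 1: the smooth bound.** Suppose $\beta<\infty$. A point $x$ minimizes a convex function plus $f$ if and only if it minimizes that function plus $\langle\nabla f(x),\cdot\rangle$. Hence, for $x\in\mathcal X$ and $z\in\mathbb R^d$,

$$x=p_W(z)\iff x=p_{W+f}\big(z+\eta\nabla f(x)\big).\tag{5}$$

So $p_W=p_{W+f}\circ(\mathrm{id}+v)$ with $v=\eta\nabla f\circ p_W$. Lemma 12 applies with $a=\eta\beta$ and $b=\eta$.

**Step 2: the bound $5\eta d$ without constraints.** Suppose for now that $W$ and $f$ are smooth and convex on $\mathbb R^d$, that $\|\nabla f\|\le1$, and that the minimizations are over $\mathbb R^d$.

The map $S_\alpha=\mathrm{id}+\eta\nabla W+\alpha\eta\nabla f$ is the gradient of a smooth strongly convex function, hence a diffeomorphism. The two minimizer maps are $S_0^{-1}$ and $S_1^{-1}$. Put $R_\alpha=S_\alpha\circ S_0^{-1}$. Then $S_0^{-1}=S_1^{-1}\circ R_1$, so it suffices to bound $\|(R_1)_\#\nu-\nu\|_{\rm TV}$.

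Here $w_\alpha=\eta\nabla f\circ S_\alpha^{-1}$. Its divergence is $\eta\operatorname{tr}\big(\nabla^2f\,(DS_\alpha)^{-1}\big)\circ S_\alpha^{-1}$. This is nonnegative, because both matrices are symmetric positive semidefinite. Since $\delta(w_\alpha)$ has mean zero,

$$\tfrac12\mathbb E|\delta(w_\alpha)|=\mathbb E\max\{0,-\delta(w_\alpha)\}\le\mathbb E|\langle\nabla U,w_\alpha\rangle|\le5\eta d.$$

Lemma 11(c) completes this case.

**Step 3: approximation.** Extend $W$ and $f$ to convex functions on $\mathbb R^d$ with the same Lipschitz constants, by infimal convolution with the corresponding multiple of the norm. Add $m\operatorname{dist}(\cdot,\mathcal X)$ to $W$.

For $\|z\|\le1$, projecting a point $y$ onto $\mathcal X$ increases the other terms of either objective by at most $(2\Lambda+1)\operatorname{dist}(y,\mathcal X)$. So for $m>2\Lambda+1$, the unconstrained minimizers are $p_W(z)$ and $p_{W+f}(z)$.

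Now mollify the penalized $W$ and the extended $f$ at radius $m^{-2}$. Step 2 applies to the resulting functions. The objectives change by $\mathcal O(1/m)$ uniformly, so by strong convexity their minimizers converge to $p_W(z)$ and $p_{W+f}(z)$ as $m\to\infty$. Lower semicontinuity gives the claim. ∎

### A.2 Lazy sampling

Let $\mathcal Q,\mathcal Q'$ have densities $q,q'$ with respect to a common measure, such as $\mathcal Q+\mathcal Q'$. Given $x\sim\mathcal Q$, LazySample keeps $x$ with probability $\min\{1,q'(x)/q(x)\}$. Otherwise it draws $y\sim\mathcal Q'$ repeatedly, accepting each draw with probability $(1-q(y)/q'(y))_+$.

The kept and redrawn parts have densities $\min\{q,q'\}$ and $(q'-q)_+$, so the output has law $\mathcal Q'$. The probability of entering the loop and the success probability of each trial both equal $\|\mathcal Q-\mathcal Q'\|_{\rm TV}$. The expected number of trials is therefore at most one. This is the maximal coupling used in [8].

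## B Lower bound

*Proof of Theorem 9.* Put $n=1+P$ and $n_0=\lfloor n\rfloor\ge n/2$. Suppose positive integers $k,B$ satisfy

$$k\le d,\qquad nkB\le T,\qquad B-1\le\lambda\sqrt k.\tag{6}$$

We first prove the lower bound $\sqrt{nBT}/8$, and then choose $k$ and $B$.

**The losses.** Take $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. Let $a_j$ be the indicator vector of group $j$, scaled to unit length. Then

$$c\doteq\max_{x\in\mathcal X}\langle a_j,x\rangle=\frac{\sqrt{\lfloor d/k\rfloor}}{2\sqrt d}\in\Big[\frac1{\sqrt{8k}},\frac1{2\sqrt k}\Big].$$

Let $L=\lfloor T/(n_0kB)\rfloor\ge T/(2n_0kB)$. Form $n_0$ epochs. Each epoch has $k$ phases, and each phase has $L$ blocks of $B$ rounds. Every block receives an independent uniform sign $\sigma$. Throughout a block in phase $j$, the loss is $\sigma\langle a_j,\cdot\rangle$. Any remaining rounds have zero loss.

**The learner.** Consider a block that starts at round $t_0$. By leaving $x_{t_0}$ during the block, the learner saves at most $2c(B-1)\le\lambda$ in loss and pays at least $\lambda$. Its cost on the block is therefore at least $B\sigma\langle a_j,x_{t_0}\rangle$. This has mean zero, since $x_{t_0}$ is independent of $\sigma$. So the learner's expected total cost is nonnegative.

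**The comparator.** In each epoch, use the best fixed point for that epoch. Then $P_T\le S_T\le n_0-1\le P$. The groups can be optimized separately, so each phase contributes loss $-cB|\sigma_1+\dots+\sigma_L|$. Khintchine's inequality gives $\mathbb E|\sigma_1+\dots+\sigma_L|\ge\sqrt{L/2}$ (see [24]). The expected regret is thus at least

$$n_0kcB\sqrt{L/2}\ge\sqrt{n_0BT/32}\ge\sqrt{nBT}/8.$$

Some fixed choice of the signs attains at least this average.

**The parameters.** Let $m=T/n\ge1$ and $b=\min\{m,\ \lambda\sqrt d,\ (\lambda^2m)^{1/3}\}$. Checking the three branches gives $\Phi_{\sqrt d}(n)\le\sqrt{nT}\,(1+\sqrt b)$.

If $b<2$, take $k=B=1$. Otherwise take $B=\lfloor b/2\rfloor\ge b/4$ and $k=\lceil B^2/\lambda^2\rceil$. Then $k\le d$, $B\le\lambda\sqrt k$, and

$$kB\le B^3/\lambda^2+B\le m/8+m/2\le m.$$

In both cases (6) holds and $1+\sqrt b\le3\sqrt B$. Hence $\sqrt{nBT}/8\ge\Phi_{\sqrt d}(n)/24$. ∎

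## C Proofs for the base learners

### C.1 The work function and the perturbed leader

*Proof of Lemma 1.* (a) Partial minimization preserves convexity, and the triangle inequality gives the Lipschitz bound. Taking $y=x$ in (1) gives $W_t\le\tilde W_t$. Finally, for $x,y\in\mathcal X$,

$$\tilde W_t(y)+\Lambda\|x-y\|\ge W_{t-1}(x)+f_t(y)\ge\tilde W_t(x)-1.$$

(b) Since $\|x\|\le1$ on $\mathcal X$, the function $\rho=\|\cdot-z\|^2/(2\eta)$ is $\Lambda$-Lipschitz there. Hence

$$\min_x\{W_t(x)+\rho(x)\}=\min_y\Big\{\tilde W_t(y)+\min_x\{\Lambda\|x-y\|+\rho(x)\}\Big\}=\min_y\{\tilde W_t(y)+\rho(y)\}.$$

As $W_t\le\tilde W_t$, the minimizer on the right also minimizes the left. Both minimizers are unique.

(c) By (1), $W_t(x)\le W_{t-1}(u_t)+f_t(u_t)+\Lambda\|x-u_t\|$. Iterating from $t=e$ down to $t=s$ gives

$$W_e(x)\le W_{s-1}(u_s)+\sum_{t\in I}f_t(u_t)+\Lambda(P_I+1).$$

Now use $W_{s-1}(u_s)\le W_{s-1}(x)+\Lambda$ and $\Lambda(P_I+2)\le4(1+P_I)/\eta$. ∎

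Both learners use one further inequality. At distance $r$ from $p_W^\tau(z)$, the objective defining $M_W^\tau(z)$ exceeds its minimum by at least $r^2/(2\tau)$. Over that distance a $1$-Lipschitz $f$ decreases by at most $r$. Since $r-r^2/(2\tau)\le\tau/2$,

$$f(p_W^\tau(z))\le M^\tau_{W+f}(z)-M^\tau_W(z)+\tau/2.\tag{7}$$

*Proof of Theorem 2.* For $\|z\|\le1$, inequality (7) and Lemma 1(b) give

$$f_t(p_{W_{t-1}}(z))\le M_{W_t}(z)-M_{W_{t-1}}(z)+\eta/2.$$

Sum over $I$. The map $W\mapsto M_W(z)$ is monotone and commutes with adding constants, so Lemma 1(c) yields (3). Since $x_t\sim\mathcal Q_t$, averaging (3) over $z\sim\nu$ bounds $\mathbb E[\mathcal R_I]$.

By Lemma 1(b), $\mathcal Q_{t+1}=(p_{W_{t-1}+f_t})_\#\nu$. Lemma 13 therefore bounds $\|\mathcal Q_t-\mathcal Q_{t+1}\|_{\rm TV}$, which is the switching probability. ∎

### C.2 The cascade

We use two classical results. First, a convolution of log-concave functions is log-concave [23]. Second, suppose a distribution on $\mathbb R^d$ has density $e^{-\phi}$, where $\phi-\|\cdot\|^2/(2r^2)$ is convex. Then every $L$-Lipschitz function $h$ satisfies

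$$\operatorname{Var}h\le r^2L^2,\qquad\log\mathbb E\,e^{h-\mathbb Eh}\le r^2L^2/2.\tag{8}$$

These are the Poincaré and Herbst bounds under the Bakry–Émery condition [22, Chs. 4–5].

By the first result, every $V_j^W$ is convex. So (8) applies to $K_j^W(y)$ with $r=r_j$. Differentiating (2), either through the Gaussian density or through the translated integrand, gives

$$\nabla V_j^W(y)=\frac{y-\mathbb E\,y'}{\tau_j}=\mathbb E\,\nabla V_{j-1}^W(y'),\qquad\nabla^2V_j^W(y)=\frac{I-\operatorname{Cov}(y')/r_j^2}{\tau_j},\tag{9}$$

where $y'\sim K_j^W(y)$. Thus $\nabla V_j^W$ is $1/\tau_j$-Lipschitz for every $j\ge0$. The differentiations are justified inductively, because $V_{j-1}^W$ is bounded below and has a Lipschitz gradient.

Our potential is $\Psi(W)\doteq V_J^W(0)$. It is monotone in $W$ and commutes with adding constants.

For two functions $W,W'$, write $\Delta_j=V_j^{W'}-V_j^W$. The log-density ratio of $K_j^W(y)$ to $K_j^{W'}(y)$ is $\theta_j(\Delta_{j-1}(\cdot)-\Delta_j(y))$. With expectations under $\mathbb P^W$, set

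$$k_j\doteq\mathbb E\,\mathrm{KL}\big(K_j^W(y_j)\,\|\,K_j^{W'}(y_j)\big)=\theta_j\,\mathbb E\big[\Delta_{j-1}(y_{j-1})-\Delta_j(y_j)\big]\ge0.$$

Telescoping and the chain rule for relative entropy give

$$\mathbb E\,\Delta_0(y_0)=\Psi(W')-\Psi(W)+\sum_{j=1}^J\frac{k_j}{\theta_j},\qquad\mathrm{KL}(\mathbb P^W\|\mathbb P^{W'})=\sum_{j=1}^Jk_j.\tag{10}$$

**Lemma 14 (Adding one loss).** If $f$ is convex and $1$-Lipschitz, then $\|\mathbb P^W-\mathbb P^{W+f}\|_{\rm TV}\le\kappa\sqrt J/2$ and

$$\mathbb E_{\mathbb P^W}f\big(p_W^{\tau_0}(y_0)\big)\le\Psi(W+f)-\Psi(W)+\eta.$$

*Proof.* Take $W'=W+f$. We show by induction that each $\Delta_j$ is $1$-Lipschitz.

For $j=0$, let $x=p_W^{\tau_0}(y)$ and $x'=p_{W'}^{\tau_0}(y)$. Adding the two strong convexity inequalities gives $\|x-x'\|^2/\tau_0\le f(x)-f(x')\le\|x-x'\|$. Hence $\|\nabla\Delta_0(y)\|=\|x-x'\|/\tau_0\le1$.

For $j\ge1$, consider the distributions $\mu_\alpha\propto e^{-\alpha\theta_j\Delta_{j-1}}K_j^W(y)$, which run from $K_j^W(y)$ at $\alpha=0$ to $K_j^{W'}(y)$ at $\alpha=1$. Each satisfies (8) with $r=r_j$, because $(1-\alpha)V_{j-1}^W+\alpha V_{j-1}^{W'}$ is convex. For a unit vector $a$, Cauchy–Schwarz gives

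$$\Big|\frac d{d\alpha}\mathbb E_{\mu_\alpha}\langle a,y'\rangle\Big|=\theta_j\big|\operatorname{Cov}_{\mu_\alpha}\big(\langle a,y'\rangle,\Delta_{j-1}(y')\big)\big|\le\theta_jr_j^2=\tau_j.$$

So the means of the two kernels differ by at most $\tau_j$, and (9) gives $\|\nabla\Delta_j\|\le1$.

Now (8) yields

$$\mathrm{KL}\big(K_j^W(y)\|K_j^{W'}(y)\big)=\log\mathbb E_{\mu_0}e^{-\theta_j(\Delta_{j-1}-\mathbb E_{\mu_0}\Delta_{j-1})}\le\theta_j^2r_j^2/2=\kappa^2/2.$$

Thus $k_j\le\kappa^2/2$ and $k_j/\theta_j\le\tau_j/2$. Pinsker's inequality and (10) give the first claim. For the second, combine (10) with (7) at $\tau=\tau_0$, and use $\frac12\sum_{j=0}^J\tau_j\le\eta$. ∎

**Lemma 15 (Large slopes are rare).** For every continuous convex $W$ on $\mathcal X$,

$$\mathbb P^W\big(\|\nabla V_0^W(y_0)\|\ge\Lambda\big)\le4^{-J}.$$

*Proof.* Put $\zeta_j=\nabla V_j^W(y_j)$. By (9), the sequence $\zeta_J,\dots,\zeta_0$ is a martingale with deterministic initial value $\zeta_J$, and $\mathbb E\,y_{j-1}=\mathbb E\,y_j-\tau_j\zeta_J$. Also $p_W^{\tau_0}(y_0)=y_0-\tau_0\zeta_0$. Therefore

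$$\mathbb E\,p_W^{\tau_0}(y_0)=-\Big(\sum_{j=0}^J\tau_j\Big)\zeta_J.$$

The left side lies in $\mathcal X$, so $\|\zeta_J\|\le1/\eta$.

For $a\in\mathbb R^d$, the function $\langle a,\nabla V_{j-1}^W\rangle$ is $\|a\|/\tau_{j-1}$-Lipschitz, and $r_j/\tau_{j-1}=2/\kappa$. Applying (8) conditionally at each level gives

$$\mathbb E\,e^{\langle a,\zeta_0-\zeta_J\rangle}\le e^{\sigma^2\|a\|^2/2},\qquad \sigma^2\doteq\frac{4J}{\kappa^2}=\frac1{4\eta^2N}.$$

Averaging over $a\sim\mathcal N(0,I/(2\sigma^2))$ gives $\mathbb E\exp(\eta^2N\|\zeta_0-\zeta_J\|^2)\le2^{d/2}$. By Markov's inequality,

$$\Pr\big(\|\zeta_0-\zeta_J\|\ge1/\eta\big)\le2^{d/2}e^{-(d+3J)/2}\le4^{-J}.$$

Outside this event, $\|\zeta_0\|<2/\eta=\Lambda$. ∎

**Lemma 16 (Flattening).** $\Psi(\tilde W_t)-\Psi(W_t)\le4^{-J}$ and $\|\mathbb P^{W_t}-\mathbb P^{\tilde W_t}\|_{\rm TV}\le\kappa/2$.

*Proof.* Use (10) with $W=W_t$ and $W'=\tilde W_t$. Lemma 1(a) gives $0\le\Delta_0\le1$.

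Suppose $\zeta=\nabla V_0^{W_t}(y)$ has norm less than $\Lambda$. It is a subgradient of $W_t$ at $x=p_{W_t}^{\tau_0}(y)$. If $x'$ attains the minimum defining $W_t(x)$ in (1), then

$$W_t(x)=\tilde W_t(x')+\Lambda\|x-x'\|\ge W_t(x')+\Lambda\|x-x'\|\ge W_t(x)+(\Lambda-\|\zeta\|)\|x-x'\|.$$

This forces $x'=x$. Hence $W_t(x)=\tilde W_t(x)$, and so $\Delta_0(y)=0$.

Lemma 15 now gives $\mathbb E\,\Delta_0(y_0)\le4^{-J}$. In (10), both $\Psi(\tilde W_t)-\Psi(W_t)$ and $\sum_jk_j/\theta_j$ are nonnegative, so each is at most $4^{-J}$. Since $\theta_j\le\theta_1$ for $j\ge1$ and $2^{-J}\le\eta/2$,

$$\sum_{j=1}^Jk_j\le\theta_14^{-J}=\frac{\kappa^22^{-J}}{2\eta}\le\frac{\kappa^2}4.$$

Pinsker's inequality finishes the proof. ∎

*Proof of Theorem 3.* The map $y_0\mapsto\Pi_{\mathcal X}(y_0)$ does not depend on $t$. So Lemmas 14 and 16 give

$$\|\mathcal Q_t-\mathcal Q_{t+1}\|_{\rm TV}\le\frac{\kappa\sqrt J}2+\frac\kappa2\le\kappa\sqrt J\le3\eta J\sqrt{d+3J}.$$

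For the loss, put $W=W_{t-1}$. Projection is nonexpansive, so

$$\|\Pi_{\mathcal X}(y_0)-p_W^{\tau_0}(y_0)\|\le\min\{1,\ \tau_0\|\nabla V_0^W(y_0)\|\}.$$

By Lemma 15, the mean of this distance is at most $\tau_0\Lambda+4^{-J}\le\eta+4^{-J}$. Together with Lemmas 14 and 16 and $4^{-J}\le\eta^2/4$, this gives

$$\mathbb E f_t(x_t)\le\Psi(W_t)-\Psi(W_{t-1})+2\eta+2\cdot4^{-J}\le\Psi(W_t)-\Psi(W_{t-1})+3\eta.$$

Sum over $I$, and bound $\Psi(W_e)-\Psi(W_{s-1})$ using Lemma 1(c). ∎

*Proof of Corollary 4.* If $\Gamma$ equals $d$ or $\sqrt d(1+\beta)$, use Theorem 2. Otherwise $\Gamma=\sqrt d\log_2(2T)\le d$. Since $\Lambda\le2T$, we then have $J\le2\log_2(2T)\le2d$. Hence $3J\sqrt{d+3J}\le6\sqrt7\,\Gamma\le16\Gamma$, and Theorem 3 applies. ∎

## D Proofs for the meta-learner

Write $\Phi=\Phi_\Gamma$.

### D.1 The experts and the reduction

*Proof of Lemma 5.* If $\Phi(m)=T$, play $0$ throughout and take $\epsilon=0$. Otherwise $\Phi(m)<T$, which implies $m<T$, and one of two cases holds.

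**Case 1: $\Phi(m)=\sqrt{(1+\lambda\Gamma)mT}$.** Use Corollary 4 with $\eta=m/\Phi(m)\in[1/T,1]$. Then $m/\eta=(1+\lambda\Gamma)\eta T=\Phi(m)$, and both claims follow from stability.

**Case 2: $\Phi(m)=\sqrt{mT}+(\lambda m)^{1/3}T^{2/3}$.** Here $\lambda m<T$. So $B\doteq\max\{1,\lfloor(\lambda^2T/m)^{1/3}\rfloor\}$ satisfies

$$Bm\le T,\qquad\sqrt{mTB}\le\Phi(m),\qquad\lambda T/B\le2\Phi(m).$$

Choose a uniform residue modulo $B$, and end a block at every round with that residue. There are at most $T/B+2\le3T/B$ blocks. Treat each block as one round with the $1$-Lipschitz loss $B^{-1}\sum_{t\in\text{block}}f_t$. Run the deterministic learner of (3) on these losses, with $z=0$ and $\eta=\sqrt{Bm/T}\le1$. Its switching probability in any original round is at most $\epsilon=1/B$.

Replace each $u_t$ by the first comparator of its block. This does not increase the path length, and it changes the comparator's total loss by at most $BP_T\le Bm$. So (3) gives

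$$\mathcal R_T\le B\Big(\frac{4m}\eta+\frac{3\eta T}{2B}\Big)+Bm\le7\sqrt{mTB}\le7\Phi(m).\qquad∎$$

*Proof of Lemma 6.* The index $i_t$ is independent of the experts' runs and of the round-$t$ samples $y_t^{(i)}$. Hence

$$\mathbb E f_t(x_t)+\lambda\,\mathbb E\,\epsilon_{i_t}=\mathbb E\,g_t^{(i_t)}+f_t(0)-1.$$

The same identity holds for a fixed expert $i$, with $x_t^{(i)}$ in place of $x_t$. A switch at round $t$ requires either $i_t\ne i_{t-1}$ or $x_t^{(i_t)}\ne x_{t-1}^{(i_t)}$, so

$$\Pr(x_t\ne x_{t-1})\le\Pr(i_t\ne i_{t-1})+\mathbb E\,\epsilon_{i_t}.\tag{11}$$

Subtract the two identities, sum over $I$, and apply (11). ∎

### D.2 Proof of Theorem 7

Let $n=1+P_T\le T$. If $\lambda>T$, then $\Phi(n)=T$, and the constant action pays at most $T$. So assume $\lambda\le T$.

The scores lie in $[0,18]$, so $\pi_{t+1,i}\ge e^{-18\gamma}\pi_{t,i}$. Conditionally on all scores, we therefore have $i_t\sim\pi_t$ and $\Pr(i_{t+1}\ne i_t)\le18\gamma$.

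**Case 1: $\Phi(n)=T$.** By (11) and $\lambda\epsilon_i\le16$,

$$\mathbb E[\mathcal R_T^{\mathbf 1}]\le T+16T+18\lambda\gamma T\le17T+18\sqrt{\lambda T}\le35T.$$

**Case 2: $\Phi(n)<T$.** We first note that

$$\Phi(n)\ge\sqrt{(1+\lambda)nT}.\tag{12}$$

If the second branch attains the minimum, this follows from $\Gamma\ge1$. If the third does, then $\lambda n<T$, so $(\lambda n)^{1/3}T^{2/3}\ge\sqrt{\lambda nT}$, and (12) follows again.

Let $i\ge0$ be the least integer with $4^i\ge n$. Then $i\le\sqrt n$, $\Phi(4^i)\le\Phi(4n)\le2\Phi(n)$, and $\pi_{1,i}\ge2^{-i-1}$. For scores in $[0,18]$, the exponential-weights bound [24, Ch. 2] states that

$$\sum_{t=1}^T\big(\langle\pi_t,g_t\rangle-g_t^{(i)}\big)\le\frac{\log(1/\pi_{1,i})}\gamma+\frac{18^2\gamma T}8\le\frac{i+1}\gamma+41\gamma T.$$

Lemmas 5 and 6 now give

$$\mathbb E[\mathcal R_T^{\mathbf 1}]\le23\,\Phi(4^i)+\frac{i+1}\gamma+(41+18\lambda)\gamma T\le46\,\Phi(n)+(i+42)\sqrt{(1+\lambda)T}.$$

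Since $i+42\le43\sqrt n$, inequality (12) bounds the right side by $89\,\Phi(n)$. ∎

### D.3 Proof of Theorem 10

We use the theorem of Daniely and Mansour [13], in the form also used in [1]. For $K$ experts, oblivious losses $l_t\in[0,1]^K$ and a switching cost $c\ge0$, there is a randomized algorithm such that, on every interval $I=[s,e]\subseteq[T]$,

$$\mathbb E\Big[\sum_{t\in I}l_t(i_t)+c\sum_{t=s+1}^e\mathbf 1\{i_t\ne i_{t-1}\}\Big]\le\min_i\sum_{t\in I}l_t(i)+\mathcal O\Big(\sqrt{(1+c)|I|\log(KT)}\Big).$$

Put $A=1+\lambda\Gamma$. If $A>T$, a constant action pays at most $|I|\le\sqrt{A|I|}$, which suffices.

Otherwise, use the learners of Corollary 4 for all step sizes $\eta_i=2^{-i}/A\ge1/T$ with $i\ge0$. There are at most $\log_2(2T)$ of them, and $\lambda\epsilon_i=16\lambda\Gamma\eta_i\le16$. Run the cited algorithm as the master, with $l_t=g_t/18$ and $c=\lambda/18$. The scores do not depend on the master, so we may condition on them. With $n=1+P_I$, Lemma 6 gives

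$$\mathbb E[\mathcal R_I^{\mathbf 1}]\le\min\Big\{17|I|,\ \min_i\Big(\frac{4n}{\eta_i}+16A\eta_i|I|\Big)\Big\}+\mathcal O\Big(\sqrt{(1+\lambda)|I|\log(2T)}\Big).$$

Let $\eta^\star=\sqrt{n/(A|I|)}$, which is at least $1/T$. If $\eta^\star\le1/A$, some $\eta_i$ lies in $[\eta^\star,2\eta^\star]$, and the inner minimum is at most $36\sqrt{An|I|}$. Otherwise $An>|I|$, and $17|I|\le17\sqrt{An|I|}$. ∎

## E Implementing the coupling

*Proof of Proposition 8.* Run Algorithm 2 with $\sqrt d(1+\beta)$ in place of $\Gamma$, so that the cascade is not needed. By (1), the point $p_{W_t}(z)$ is the last component of a solution of

$$\min_{y_1,\dots,y_{t+1}\in\mathcal X}\ \sum_{s=1}^t\big(f_s(y_s)+\Lambda\|y_{s+1}-y_s\|\big)+\frac{\|y_{t+1}-z\|^2}{2\eta}.$$

Adding the constraint $y_{t+1}=y_t$ gives $p_{\tilde W_t}(z)$. Thus each scoring sample, and each update of a blocked expert, takes one convex program.

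It remains to implement the coupling in Algorithm 1, where $\mathcal Q_t$ need not have a Lebesgue density. We couple pairs of perturbations instead.

**The update.** In round $t$, write $p=p_{W_{t-1}}$, $\tilde p=p_{\tilde W_t}$, $v=\eta\nabla f_t\circ p$ and $R=\mathrm{id}+v$. By (5), $R$ is a bijection of $\mathbb R^d$, with

$$\tilde p\circ R=p,\qquad R^{-1}=\mathrm{id}-\eta\nabla f_t\circ\tilde p.$$

Let $h=\eta/T^2$, and let $z,\xi\sim\nu$ be independent. Let $\mathcal A$ be the law of $(z,R(z)+h\xi)$, and let $\mathcal B$ be the law of $(R^{-1}(z)-h\xi,z)$. Their densities at $(a,b)$ are, respectively,

$$h^{-d}\,\nu(a)\,\nu\Big(\frac{b-R(a)}h\Big)\qquad\text{and}\qquad h^{-d}\,\nu(b)\,\nu\Big(\frac{R^{-1}(b)-a}h\Big).$$

Sampling from either law, or evaluating either density, takes one program and one gradient.

The learner starts with $z_1\sim\nu$ and $x_1=p_{W_0}(z_1)$. After round $t$, it draws a fresh $\xi$ and applies LazySample from $\mathcal A$ to $\mathcal B$ at the pair $(z_t,R(z_t)+h\xi)$. The second component of the output is $z_{t+1}$, which again has law $\nu$. If the pair was kept, the learner sets $x_{t+1}=x_t$. Otherwise it sets $x_{t+1}=p_{W_t}(z_{t+1})$. By Appendix A.2, this takes $\mathcal O(1)$ programs and gradients in expectation.

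**Accuracy.** Almost surely $\|z_{t+1}\|\le1$. If the pair was kept, Lemma 1(b) gives

$$\|p_{W_t}(z_{t+1})-p_{W_{t-1}}(z_t)\|=\|\tilde p(R(z_t)+h\xi)-\tilde p(R(z_t))\|\le h.$$

By induction, $\|x_t-p_{W_{t-1}}(z_t)\|\le Th\le1/T$. The expected loss in each round is therefore within $1/T$ of the expected loss under $\mathcal Q_t$.

**Switching probability.** Let $\mathcal A_1$ be the law of $(z,R(z+h\xi))$, and let $\mathcal A_2$ be the law of $(z-h\xi,R(z))$. We apply Lemma 12 three times.

1. Given $z$, we have $R(z+h\xi)=R(z)+h(\xi+w(\xi))$, where $w(\xi)=(v(z+h\xi)-v(z))/h$. The map $w$ is $\eta\beta$-Lipschitz and vanishes at $0$. Hence $\|\mathcal A-\mathcal A_1\|_{\rm TV}\le5\sqrt d\,\eta\beta$.

2. Given $\xi$, the pairs defining $\mathcal A_1$ and $\mathcal A_2$ are the images of $z+h\xi$ and $z$ under $y\mapsto(y-h\xi,R(y))$. Hence $\|\mathcal A_1-\mathcal A_2\|_{\rm TV}\le5\sqrt d\,h$.

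3. Given $\xi$, the pairs defining $\mathcal A_2$ and $\mathcal B$ are the images of $R(z)$ and $z$ under $y\mapsto(R^{-1}(y)-h\xi,y)$. Hence $\|\mathcal A_2-\mathcal B\|_{\rm TV}\le5\sqrt d\,\eta(1+\beta)$.

Since $h\le\eta$, the switching probability is at most $10\eta\sqrt d(1+\beta)$. This is within the bound $16\eta\sqrt d(1+\beta)$ used in Lemma 5.

Finally, continue to score each such expert with fresh samples from $\mathcal Q_t$. Inequality (11) is unchanged. The master's expected loss exceeds the one analyzed in Appendix D by at most $1/T$ per round, which adds at most $1$ to the bound. ∎
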